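# An elementary proof of the area bound for the two-dimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caprara and Monaci proved that, when rotation is forbidden and each item fits in the knapsack, the one-dimensional area relaxation of the two-dimensional Knapsack Problem has worst-case performance ratio 1/3. Their proof depends on Steinberg's packing theorem. We give a self-contained proof that consists of one sorting step and one inequality. Under the same assumptions, induction shows that the volume relaxation in $d$ dimensions has worst-case ratio exactly $1/(2^d-1)$.

*Keywords:* Two-dimensional Knapsack; Area relaxation; Worst-case performance; Shelf packing

## 1. Introduction

An instance of the *two-dimensional Knapsack Problem* (2KP) is given by a $W\times H$ rectangle, the *knapsack*, and a nonempty set $N=\{1,\dots,n\}$ of rectangular *items*. Item $j$ has width $w_j\in(0,W]$, height $h_j\in(0,H]$ and profit $p_j>0$. One looks for a most profitable set of items that can be placed in the knapsack with sides parallel to the axes, without rotation and with disjoint interiors. Replacing each rectangle by its area gives an ordinary *Knapsack Problem* (KP), whose optimum bounds that of 2KP from above.

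The main theorem of Caprara and Monaci [2] states that this bound is at most three times the 2KP optimum, and that the factor is best possible. It rests on the fact that items of total area at most $WH$ always fit into three knapsacks. To prove this, they pack the items into a $W\times 2H$ rectangle by the theorem of Steinberg [11], and then separate the items below, above and across the line at height $H$. The difficulty lies in Steinberg's theorem, whose proof is a recursion with several reduction procedures and a case analysis. Khan et al. [7, Lemma 3] later obtained the same fact, again from [11]. We know of no earlier proof that avoids that theorem.

The proof given here never builds the $W\times2H$ packing. Its ingredients are classical:

- Sorting by height, and charging the height of a shelf to the area of the items before it, come from the analysis of Next Fit Decreasing Height (NFDH) by Coffman et al. [3].
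- Setting aside the first item that overflows is the *critical item* device for KP [8].
- The bound of four bins per unit of area, due to Martello and Vigo [9], is to our recollection obtained from a closely related shelf construction.
- Packing in $d$ dimensions by layers formed from prefixes of a list is used by Caprara [1] and Sharma [10].

What we add is the observation that a single list of heights, with sum at most $H$, can be used to lay out two knapsacks, and that only one shelf is then left over.

Section 2 proves the theorem and recovers the other worst-case results of [2]. Section 3 extends the argument to boxes of any dimension.

## 2. The area relaxation

The relaxation under study is

$$\max\Big\{\sum_{j\in N}p_jx_j:\ \sum_{j\in N}w_jh_jx_j\le WH,\ \ x_j\in\{0,1\}\ (j\in N)\Big\}.\tag{1}$$

For an instance $I$, write $U_{\rm KP}(I)$ for the value of (1) and $OPT(I)$ for the value of 2KP. Clearly $OPT(I)\le U_{\rm KP}(I)$. The *worst-case performance ratio* of the bound is

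$$r(U_{\rm KP}):=\inf_I\frac{OPT(I)}{U_{\rm KP}(I)}.$$

Running times refer to rational data and count arithmetic operations.

**Lemma 1.** *Let $S$ be a set of items with $w_j\le W$ and $h_j\le H$ $(j\in S)$, and with $\sum_{j\in S}w_jh_j\le WH$. Then $S$ can be packed into three $W\times H$ knapsacks, in $O(|S|\log|S|)$ time.*

**Proof.** List the items by nonincreasing height. Cut the list into consecutive blocks, closing a block as soon as its total width exceeds $W$. Let $B_1,\dots,B_k$ be the closed blocks $(k\ge0)$, and call the last item $c_i$ of $B_i$ *critical*. Put $R_i:=B_i\setminus\{c_i\}$, and let $R_{k+1}$ be the possibly empty remainder of the list. Each *row* $R_1,\dots,R_{k+1}$ has total width at most $W$.

Block $B_i$ has total width more than $W$, and none of its items is shorter than $c_i$. Its area is therefore at least $Wh_{c_i}$. The blocks together have area at most $WH$, so

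$$h_{c_1}+\dots+h_{c_k}\le H.\tag{2}$$

Now pack the items as follows.

1. In the first knapsack, place the items of $R_1$ side by side.
2. In the second, stack $c_1,\dots,c_k$. They fit by (2).
3. In the third, mark off full-width shelves of heights $h_{c_1},\dots,h_{c_k}$, again using (2). Place $R_{i+1}$ side by side on the $i$th shelf. These items follow $c_i$ in the list, so none is taller than the shelf.

After the sort, the construction takes linear time. □

**Proposition 1** (Caprara and Monaci [2]). $r(U_{\rm KP})=\frac13$.

**Proof.** Apply Lemma 1 to the items of an optimal solution of (1). One of the three knapsacks receives profit at least $U_{\rm KP}(I)/3$, so $OPT(I)\ge U_{\rm KP}(I)/3$.

For tightness, take $W=H=7$ and three $4\times4$ items of profit 1. Their total area is $48\le49$, so $U_{\rm KP}(I)=3$. Wherever one of them is placed, its interior contains the centre of the knapsack, so $OPT(I)=1$. □

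This completes the proof of the main theorem. The remaining worst-case results of [2] follow as they do there, and we include the derivations for completeness.

Ibarra and Kim [5] showed that, for any $\varepsilon\in(0,1)$, a KP solution worth at least $1-\varepsilon$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$. Apply Lemma 1 to such a solution of (1) and keep the best knapsack. Its profit is at least $(1-\varepsilon)U_{\rm KP}(I)/3$, which gives

**Proposition 2** ([2]). *For every $\varepsilon\in(0,1)$, a 2KP solution of value at least $(\frac13-\varepsilon)OPT(I)$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

Next, let $U_{\rm CKP}$ be the value of (1) when $0\le x_j\le1$ is allowed. This linear program has an optimal solution with at most one fractional variable [8]. The items with $x_j=1$ fit into three knapsacks and the fractional item fits into a fourth, so $U_{\rm CKP}(I)\le4\,OPT(I)$. Four unit-profit items of size $sW\times sH$, with $\frac12<s\le1$, have $OPT(I)=1$ and $U_{\rm CKP}(I)=1/s^2$. Letting $s$ tend to $\frac12$ gives $r(U_{\rm CKP})=\frac14$.

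In the two-dimensional Bin Packing Problem, all items must be placed into as few $W\times H$ bins as possible. Let $L_{\rm BPP}$ be the optimum of the one-dimensional problem with weights $w_jh_j$ and capacity $WH$, and let $L_{\rm CBPP}:=\lceil\sum_j w_jh_j/(WH)\rceil$. (The rounding is needed, since otherwise one tiny item makes the ratio below unbounded.) For a lower bound $L$, let $r(L)$ be the supremum over all instances of the optimal number of bins divided by $L$.

**Proposition 3** ([2,9]). $r(L_{\rm BPP})=3$ *and* $r(L_{\rm CBPP})=4$.

**Proof.** Lemma 1 turns each one-dimensional bin into at most three two-dimensional bins. The instance in Proposition 1 has $L_{\rm BPP}=1$ and needs three bins. This proves the first equality.

For the second, let $m:=L_{\rm CBPP}$. Cut the item list into blocks, closing a block as soon as its area exceeds $WH$. At most $m-1$ blocks are closed. Each needs at most four bins: one for its last item and three for the others. The remainder of the list needs at most three, so $4m-1$ bins suffice. Conversely, $4m-1$ items of size $sW\times sH$, with $s$ slightly above $\frac12$, have $L_{\rm CBPP}=m$ and need one bin each. Letting $m$ grow proves the claim. □

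## 3. Higher dimensions

In the $d$-dimensional Knapsack Problem, the items and the knapsack are axis-parallel boxes. As before, each item fits in the knapsack and may not be rotated. After scaling the axes, the knapsack is the unit cube. Let $U^d_{\rm KP}$ be the bound (1) with volumes in place of areas.

Khan et al. [7] pack boxes of total volume at most 1 into 9 unit cubes for $d=3$, and into $4^d+2^d$ unit cubes for $d>3$. The argument of Lemma 1 gives the optimal number.

**Lemma 2.** *For every $d\ge1$, a finite set of $d$-dimensional boxes with sides in $(0,1]$ and total volume at most 1 can be packed without rotation into $2^d-1$ unit cubes. The packing can be found in time polynomial in $d$ and the input size.*

**Proof.** The case $d=1$ is immediate. Let $d\ge2$ and $q:=2^{d-1}-1$. Call the last side $h_j$ of item $j$ its height, and call the box formed by its other sides its *base*.

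Define $B_i$, $c_i$ and $R_i$ as in Lemma 1, with $W=1$ and with the $(d-1)$-dimensional volume of the base in place of the width. Block $B_i$ has volume at least $h_{c_i}$, so $h_{c_1}+\dots+h_{c_k}\le1$.

The bases in each row have total volume at most 1. By induction, $R_i$ splits into possibly empty *layers* $R_{i,1},\dots,R_{i,q}$, such that the bases of each layer can be packed into a $(d-1)$-dimensional unit cube. Pack the items as follows.

1. Give each of $R_{1,1},\dots,R_{1,q}$ a cube of its own.
2. Stack $c_1,\dots,c_k$ in one cube.
3. For each $t=1,\dots,q$, mark off slabs of heights $h_{c_1},\dots,h_{c_k}$ in a new cube, and place $R_{i+1,t}$ in the $i$th slab. No item of this layer is taller than $c_i$.

The number of cubes is $q+1+q=2^d-1$. The recursion has $d$ levels, and each item takes part in at most one call per level. Recording only the nonempty layers therefore gives polynomial running time. □

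**Proposition 4.** *For every $d\ge1$, $r(U^d_{\rm KP})=1/(2^d-1)$. Moreover, for every $\varepsilon\in(0,1)$, a solution worth at least $(1-\varepsilon)/(2^d-1)$ times the optimum can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Apply Lemma 2 to an optimal solution of the relaxation, or to one found by the scheme of [5], and keep the most profitable cube. This gives both guarantees.

For tightness, take $2^d-1$ unit-profit cubes of side $s$, where $\frac12<s\le(2^d-1)^{-1/d}$. Their total volume is at most 1, and no two of them fit in the knapsack together. □

For comparison, Sharma [10] obtains the guarantee $(1-\varepsilon)3^{-d}$ for a more general multiple-choice problem. For $d=2$ and $d=3$, more elaborate algorithms have better guarantees than Proposition 4 [4,6].

## 4. Concluding remarks

Each of the three patterns in Lemma 1 consists of horizontal shelves holding items side by side. Propositions 1–3 therefore remain valid when only two-stage guillotine patterns, with trimming, are allowed.

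Lemma 1 can also be read directly from NFDH [3], which fills shelves in order of nonincreasing item height and opens a new shelf whenever the next item does not fit. Let the shelf heights be $H_1\ge H_2\ge\cdots$. Shelves $2i-1$ and $2i$ together hold items of area at least $WH_{2i}$, so $H_2+H_4+\cdots\le H$. Hence also $H_3+H_5+\cdots\le H$. The first shelf, the even shelves and the remaining odd shelves thus fit into one knapsack each.

Our argument does not reprove Steinberg's theorem, since it gives no packing into a single $W\times2H$ rectangle. It shows that the results of [2] treated above do not need that theorem.
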